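# The Measurement Rate of Sparse Dynamic Filtering under ℓp-Lipschitz Dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*—A dynamics model should reduce the number of measurements needed to track a signal, yet the guarantees for basis pursuit de-noising with dynamic filtering (BPDN-DF) require a restricted isometry in every frame. We determine the saving for $K$-sparse signals in $\mathbb R^N$ whose time-varying dynamics are $L$-Lipschitz in $\ell_p$ and which are observed through $M$ fresh Gaussian measurements per step. For fixed $p\ge2$ and $\sqrt{N\log N}\ll M\ll K\ll N$, noiseless tracking has a sharp threshold at $M=2(p-1)(L-1)K(N/K)^{1/(p-1)}$. Above it, a one-step variant of BPDN-DF converges linearly. Below it, every filter that accesses the dynamics through polynomially many evaluations fails, on some system, over any polynomial horizon. The threshold extends, with its exact constant, to noise and innovations. If the dynamics are $L$-Lipschitz in both $\ell_1$ and $\ell_\infty$, with $1<L\le9/8$, the filter needs only $O((1+(L-1)K)\log(N/K))$ measurements and one evaluation of the dynamics per step.**

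***Index Terms*—sparse signals, dynamic filtering, phase transition, minimax error**

## I. Introduction

Dynamic compressive sensing combines two kinds of knowledge about a signal. The first is an evolution law

$$x_n=f_n(x_{n-1})+\nu_n, \tag{1}$$

where $f_n:\mathbb R^N\to\mathbb R^N$ is known and the innovation $\nu_n$ is not. The second is that every $x_n$ has at most $K\ll N$ nonzero entries. The task is to estimate $x_n$ causally from

$$y_n=\Phi_nx_n+\sigma\epsilon_n,\qquad \Phi_n\in\mathbb R^{M\times N}. \tag{2}$$

Charles and Rozell [1] proved that BPDN-DF is stable, for a range of parameters, when the dynamics are Lipschitz and the measurements satisfy the restricted isometry property (RIP). They observed a tradeoff between the accuracy of sparse recovery and the smoothness of the dynamics. They also noted that their fitted error bound is smallest when the dynamics are ignored, whereas the observed error dips at a positive weight on the dynamics. Their analysis therefore leaves open how many measurements a dynamics model saves and how much error it removes.

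We answer both questions for independent Gaussian measurement matrices. The answer depends on the norm in which the dynamics are Lipschitz. For an $\ell_p$ Lipschitz constant $L$ slightly above one, the governing quantity is

$$(p-1)K\log\left(1+(L-1)(N/K)^{1/(p-1)}\right).$$

It interpolates between $(L-1)N$, where sparsity gives no saving, $K\log(N/K)$, where the dynamics give none, and $(L-1)K\log(N/K)$, where the two savings multiply.

Our upper bounds use a filter that takes one thresholding step per frame. Our lower bounds for general $p$ concern filters that evaluate the dynamics a limited number of times, and they are informative when $K$ is roughly $\sqrt N$ or larger. For fixed $p$ and $M\ll K\ll N$, the two sides agree in the leading constant. At $p=1+\log(N/K)$ we also prove a lower bound of the same order for arbitrary estimators.

## II. Background

### A. Sparse recovery from one frame

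When $K/N$ is small, $\ell_1$ minimization needs about $2K\log(N/K)$ Gaussian measurements [3]. Given enough measurements, the minimax squared error has order $\sigma^2K\log(N/K)/M$ [4]. The worst-case noise sensitivity of the lasso is known exactly and diverges at its phase transition [5]. We obtain dynamic counterparts of these three statements.

### B. Guarantees for dynamic filtering

BPDN-DF minimizes

$$\|y_n-\Phi_na\|_2^2/M+\gamma\|a\|_1+\kappa\|a-f_n(\widehat x_{n-1})\|_2^2 .$$

The bound of [1] was improved in [2], again under a per-frame RIP. Tracking guarantees for iterative soft thresholding [7] and modified-CS [8] also use a per-frame RIP, so none of these results allows $M<K$. Dynamic mirror descent [9] has regret guarantees for non-expansive dynamics.

Fewer measurements per step are known to suffice in more special models. Batch methods recover a sparse initial state of a linear system [10], [11], or a low-rank matrix undergoing a random walk [12]. Streaming methods estimate a fixed sparse vector one sample at a time [13], [14]. We know of no earlier determination of the measurement rate for nonlinear, expanding $\ell_p$-Lipschitz dynamics.

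### C. The model and a one-step form of BPDN-DF

All entries of all $\Phi_n$ and $\epsilon_n$ are independent standard normal variables. An orthonormal sparsity basis can be absorbed into $\Phi_n$, in which case $f_n$ acts on the coefficients. For $p\ge2$ write

$$q=\frac1{p-1},\qquad \rho=\frac KN,\qquad \ell=\log\frac NK,\qquad \|v\|_*=K^{1/2-1/p}\|v\|_p .$$

If $v$ is $K$-sparse then $\|v\|_2\le\|v\|_*$, with equality for $K$ entries of equal magnitude. For a random vector put $[\![v]\!]=(\mathbb E\|v\|_*^p)^{1/p}$.

A deterministic system (1) is *admissible* if every $x_n$ is $K$-sparse, every $f_n$ is $L$-Lipschitz in $\ell_p$, and $\|\nu_n\|_*\le\nu$ for all $n$.

Our filter has gains $0<\eta\le\zeta\le1$ and a threshold parameter $t\ge0$. Given $u_{n-1}$, let $z=f_n(u_{n-1})$ and let $J$ index the $K$ entries of $z$ of largest magnitude. With $z_J$ equal to $z$ on $J$ and zero elsewhere, compute

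$$w=y_n-\Phi_nz_J,\qquad b=z_J+\Phi_n^Tw/M,\qquad \tau=\eta t\|w\|_2/M,$$

$$(u_n)_i=\begin{cases}(1-\zeta)z_i+\zeta b_i,& i\in J,\\ \operatorname{soft}\big((1-\eta)z_i+\eta b_i,\ \tau\big),& i\notin J,\end{cases} \tag{3}$$

where $\operatorname{soft}(a,\tau)=\operatorname{sgn}(a)(|a|-\tau)_+$. A step costs $O(MN)$ operations and one evaluation of $f_n$.

This is BPDN-DF with its measurement term replaced by the usual soft-thresholding surrogate at $z_J$. The dynamics weight is $\kappa=1/\eta-1$ off $J$ and $1/\zeta-1$ on $J$, and $J$ is left unpenalized as in modified-CS [15]. Small shrinkage steps and larger gains on large entries are familiar from adaptive filtering [16], [17]. Computing the residual from a thresholded copy of a dense internal state is an idea from [18]. Here it is the dense state that passes through the dynamics, so weak evidence can accumulate over many frames.

We measure the error by $e_n=[\![u_n-x_n]\!]$, which also controls a Euclidean error. Let $x$ be $K$-sparse with support $S$, and let $d=z-x$. Then $x-z_J=-d_J+z_{S\setminus J}-d_{S\setminus J}$. By the choice of $J$, $\|z_{S\setminus J}\|_2\le\|z_{J\setminus S}\|_2\le\|d_J\|_2$. Hence

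$$\|x-z_J\|_2\le\|d\|_*+2\|d_J\|_*. \tag{4}$$

In particular, keeping the $K$ largest entries of $u_n$ gives root mean square Euclidean error at most $3e_n$.

A *black-box filter* with budget $Q$ and horizon $T$ is any randomized procedure that receives the parameters, an initial estimate $u_0$ and the measurements. It makes at most $Q$ adaptively chosen evaluations of $f_1,\dots,f_T$ in total and outputs $\widehat x_1,\dots,\widehat x_T$. Its memory and other computation are unlimited. The class includes BPDN-DF, the reweighted filter of [2], and particle and unscented filters.

## III. The Measurement Rate

For a target error $r>0$, define

$$\Lambda=L-1+\frac\nu r,\qquad \theta=\frac{r^2}{r^2+\sigma^2}.$$

An error of size $r$ can grow by the factor $1+\Lambda$ in one step, and $\theta M$ is the number of measurements discounted for noise. We assume $\Lambda>0$. Our main result identifies the critical value of $\theta M$ as

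$$M^*(\Lambda)=2(p-1)\,\Lambda\,K\,(N/K)^{1/(p-1)}.$$

**Theorem III.1.** *Fix $p\ge2$ and $\delta\in(0,1)$. Let the other parameters vary with $N\to\infty$ so that $K/N\to0$, $M\to\infty$ and $s=\theta M/K\to0$. The following hold for all large $N$.*

*(a) Suppose $\theta M\ge(1+\delta)M^*(\Lambda)$. Take $\eta=qs\rho^q$, $\zeta=\eta\rho^{-q/4}$ and $t=(1-q)\sqrt s/2$. On every admissible system and for all $n$, the filter (3) satisfies*

$$e_n\le\max\{r,\ e^{-n\delta\eta/8}e_0\}.$$

*(b) Suppose $\theta M\le(1-\delta)M^*(\Lambda)$. For every black-box filter there are a $u_0$ and an admissible system with $\|u_0-x_0\|_*\le r$ on which*

$$\mathbb P\Big(\min_{1\le n\le T}\|\widehat x_n-x_n\|_*\le(1-\delta)r\Big)\le C(Q+1)T\,e^{-c\theta^2M^2/N},$$

*where $c,C>0$ depend only on $p$ and $\delta$.*

When $\theta M\gg\sqrt{N\log N}$, part (b) covers every polynomial budget and horizon. In that range the theorem has two consequences, in which $M^*=M^*(L-1)$.

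First, if $\sigma=\nu=0$, then $r$ is arbitrary and $M^*$ separates linear convergence from failure to reduce the initial error. For $p=2$, the hypothesis on the dynamics in [1], the threshold is $2(L-1)N$. Randomized Kaczmarz steps [19] reach this rate without using sparsity, so in this regime sparsity does not even improve the constant. For $p=3$ the threshold falls to $4(L-1)\sqrt{KN}$.

Second, if $\nu=0$ and $M/M^*>1$ is fixed, solving $\theta M=M^*$ gives the optimal worst-case tracking error in $\|\cdot\|_*$:

$$(1+o(1))\ \sigma\sqrt{\frac{M^*}{M-M^*}}.$$

Our second theorem gives up the exact constant. In exchange it is non-asymptotic, uniform in $p$, and allows $M>K$. Define

$$D(\eta)=(p-1)K\log(1+\eta\rho^{-q}).$$

**Theorem III.2.** *Let $K\le N/1000$, $2\le p\le1+\ell$ and $0<\Lambda\le1/8$. Let $\|\cdot\|$ be either $\|\cdot\|_*$ or $\|\cdot\|_2$.*

*(a) If $M\ge p$ and $\theta M\ge28800D(\Lambda)$, then the filter (3) with $\eta=\zeta=4\Lambda$ and $t^2=2D(\eta)/K$ satisfies $e_n\le\max\{r,e^{-n\Lambda}e_0\}$ on every admissible system.*

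*(b) Suppose $\theta M\le D(\Lambda)/130$ and $M\log(1+4r^2/\sigma^2)\le K\ell/8$. For every black-box filter there are a $u_0$ and an admissible system with $\|u_0-x_0\|_*\le r$ on which*

$$\mathbb P\Big(\min_{1\le n\le T}\|\widehat x_n-x_n\|\le r/2\Big)\le2(Q+1)T\,e^{-D(\Lambda)^2/(160N)}.$$

*(c) Suppose $Mr^2/\sigma^2\le\Lambda K\ell/16$. For every $n$ and every estimator, even one that knows the dynamics completely, some admissible system with $\|x_0\|_*\le r$ has $\mathbb P(\|\widehat x_n-x_n\|\ge r/2)\ge1/2$.*

At $p=1+\ell$ we have $D(\Lambda)\le e\Lambda K\ell$. This case covers every map that is $L$-Lipschitz in both $\ell_1$ and $\ell_\infty$, by the Riesz–Thorin theorem applied to the Jacobians of its mollifications. Examples are permutations of pixels, doubly stochastic mixing, entrywise Lipschitz nonlinearities, and their compositions.

For this class with $L\ge1$, parts (a) and (c) show that the minimax steady-state error over *all* estimators has order

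$$r_0=\sigma\sqrt{\frac{(L-1)K\ell}{M}}+\left(\frac{\nu\sigma^2K\ell}{M}\right)^{1/3},$$

provided that $r_0>0$, $M\ge1+\ell$, and both $r_0/\sigma$ and $L-1+\nu/r_0$ are below a small absolute constant.

We prove the two parts (a) in this section and the lower bounds in Section IV.

### A. One step of the filter

We first bound the noise that survives thresholding in an inactive coordinate. For standard normal $g$, let

$$\Gamma(t)=\sup_{a\in\mathbb R}\big\{\mathbb E(|a+g|-t)_+^p-|a|^p\big\}.$$

**Lemma III.3.** *For $t>0$,*

$$\Gamma(t)\le\frac p2\Big(\frac{p-2}{2t}\Big)^{p-2}\qquad\text{and}\qquad\Gamma(t)\le2t^2(p/t)^pe^{-t^2/2}.$$

*For $p=2$ the first bound reads $\Gamma(t)\le1$ and also holds at $t=0$.*

*Proof.* Put $Y_h=(|a+\sqrt h\,g|-th)_+$. By the heat equation,

$$\frac{d}{dh}\mathbb EY_h^p=\mathbb E\Big[-ptY_h^{p-1}+\tfrac12p(p-1)Y_h^{p-2}1_{\{Y_h>0\}}\Big].$$

For $p>2$ the integrand is largest at $Y_h=(p-2)/(2t)$, where it equals the first bound. For $p=2$ it is at most $1$. Integrating over $h\in[0,1]$ proves the first bound, which implies the second when $t\le1$.

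For $t\ge1$, let $A=\max\{a,p/t\}$. Then $(a+g-t)_+^p\le A^pe^{p(g-t)/A}$. The right side has mean at most $a^p$ if $A=a$, and mean $(p/t)^pe^{-t^2/2}$ otherwise. Adding the corresponding estimate for $(-a,-g)$ finishes the proof. ∎

**Lemma III.4.** *Let $d=z-x_n$ be the prediction error in (3), and let $\alpha\ge4p\zeta/\sqrt M$. Set*

$$W^2=\frac KM\Big(\big([\![d]\!]+2[\![d_J]\!]\big)^2+\sigma^2\Big),\qquad U^p=(1-\zeta)^p[\![d_J]\!]^p+(1-\eta)^p[\![d_{J^c}]\!]^p,$$

*$\chi=\sqrt{1+p/(2M)}$ and $\varepsilon=2(e^{2p^2\zeta^2/\alpha^2}-1)$. Then*

$$e_n\le\Big[(1+\varepsilon)U^p+2\varepsilon(\alpha W)^p+\rho^{-1}\Gamma(t)(\eta\chi W)^p\Big]^{1/p}+\eta t\chi W. \tag{5}$$

*Proof.* Let $S$ be the support of $x_n$, and put $V=\|x_n-z_J\|_2^2+\sigma^2$ and $\xi=b-x_n$. By (4) and Minkowski's inequality, $\mathbb E(KV/M)^{p/2}\le W^p$.

Condition on the past. If $V=0$ then $\xi=0$ and $\tau=0$, so assume $V>0$. We have $w\sim\mathcal N(0,VI_M)$. The chi-square moment of order $\lceil p/2\rceil$ and the AM–GM inequality give

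$$\mathbb E(\|w\|_2/M)^p\le\chi^p(V/M)^{p/2}. \tag{6}$$

Suppose $i\notin S\cup J$. Column $i$ of $\Phi_n$ is independent of $w$, so given $w$ the variable $b_i$ is $\mathcal N(0,\|w\|_2^2/M^2)$. Rescaling the definition of $\Gamma$ and using (6),

$$\mathbb E|(u_n)_i|^p\le(1-\eta)^p|d_i|^p+\Gamma(t)(\eta\chi)^p(V/M)^{p/2}. \tag{7}$$

Now suppose $i\in S\cup J$, and let $\eta_i\in\{\eta,\zeta\}$ be its gain. The error before thresholding is $a+X$, where $a=(1-\eta_i)d_i$ and $X=\eta_i\xi_i$.

The variable $\xi_i$ is a centered average of $M$ independent copies of $\frac{\sqrt V}2[(1+c)g_1^2-(1-c)g_2^2]$, where $|c|\le1$ and $g_1,g_2$ are independent standard normals. Since $\mathbb Ee^{h(g^2-1)}\le e^{2h^2}$ for $|h|\le1/4$,

$$\mathbb Ee^{h\xi_i}\le e^{2h^2V/M}\qquad\text{for }|h|\le M/(4\sqrt V). \tag{8}$$

Let $A_0=\alpha\sqrt{V/M}$ and $A=\max\{|a|,A_0\}$. The second derivative of $h\mapsto|a+h|^p$ is at most $p^2A^{p-2}e^{p|h|/A}$. Taylor's formula therefore gives

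$$|a+X|^p\le|a|^p+p|a|^{p-1}\operatorname{sgn}(a)X+2A^p\big(\cosh(pX/A_0)-1\big).$$

The condition on $\alpha$ lets us apply (8) with $h=\pm p\eta_i/A_0$, so

$$\mathbb E|a+X|^p\le(1+\varepsilon)|a|^p+\varepsilon A_0^p. \tag{9}$$

Sum (7) over at most $N$ coordinates and (9) over at most $2K$. Multiplying by $K^{p/2-1}$ and averaging over the past gives the bracket in (5).

It remains to account for thresholding on $S\setminus J$, which moves at most $K$ entries by at most $\tau$ each. By (6) and Minkowski's inequality, this adds at most $\eta t\chi W$. ∎

In both of the next two proofs put $R=\max\{[\![d]\!],r\}$. Admissibility gives

$$R\le\max\{Le_{n-1}+\nu,\ r\}\le(1+\Lambda)\max\{e_{n-1},r\}. \tag{10}$$

With $a=[\![d_J]\!]/R\in[0,1]$, the inequality $R^2+\sigma^2\le R^2/\theta$ gives

$$W\le(1+2a)R\sqrt{K/(\theta M)}. \tag{11}$$

### B. Proof of Theorem III.1(a)

Take $\alpha=\sqrt s$, which is allowed because $\zeta=o(\sqrt s)$. Then $\varepsilon=O(\zeta^2/s)=O(\eta\rho^{q/2})=o(\eta)$, $\alpha W\le3R$, and $\chi\to1$. Since $\zeta\to0$ and $\zeta/\eta\to\infty$,

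$$(U/R)^p\le1-p\eta-\tfrac12p\zeta a^p+o(\eta).$$

The first bound of Lemma III.3 gives $\Gamma(t)\le\frac p2(q\sqrt s)^{2-p}$, and hence $\rho^{-1}\Gamma(t)(\eta/\sqrt s)^p\le pq\eta/2$. Insert these estimates and (11) in (5), and use $h^{1/p}\le1+(h-1)/p$. Uniformly in $a$,

$$\begin{aligned}\frac{e_n}R&\le1-\eta-\frac\zeta2a^p+\frac{q\eta}2(1+2a)^p+\frac{(1-q)\eta}2(1+2a)+o(\eta)\\&\le1-\frac\eta2+\frac\eta2\big(3^pa-\rho^{-q/4}a^p\big)+o(\eta).\end{aligned}$$

The maximum of the last parenthesis over $a\in[0,1]$ tends to zero. Thus $e_n\le(1-\eta/2+o(\eta))R$.

The hypothesis says that $\Lambda\le\eta/(2+2\delta)\le(1-\delta/2)\eta/2$. By (10), $e_n\le e^{-\delta\eta/8}\max\{e_{n-1},r\}$ for large $N$. Induction completes the proof. ∎

### C. Proof of Theorem III.2(a)

We treat any $\eta=\zeta\le1/2$ with $t^2=2D(\eta)/K$, $M\ge p$ and $\theta M\ge7200D(\eta)$. Here $t^2\ge p\eta/2$, so $\alpha=10t$ is allowed and $\varepsilon\le2(e^{0.04p\eta}-1)$. Also $\chi^2\le3/2$.

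Put $R'=(1-\eta)R$. Then $U\le R'$, and (11) gives $tW\le R/20\le R'/10$. With $h=\eta\rho^{-q}$, the second bound of Lemma III.3 gives

$$\rho^{-1}\Gamma(t)(\eta/t)^p\le2p\eta\left[\frac{p\,h}{2(p-1)(1+h)\log(1+h)}\right]^{p-1}\le2p\eta .$$

The bracket in (5) is therefore at most $R'^p(1+3\varepsilon+0.03p\eta)\le R'^pe^{0.27p\eta}$. It follows that

$$e_n\le R'(e^{0.27\eta}+0.123\eta)\le e^{-\eta/2}\max\{Le_{n-1}+\nu,\ r\}. \tag{12}$$

Concavity gives $D(4\Lambda)\le4D(\Lambda)$, so we may take $\eta=4\Lambda$. Then (10) and (12) give $e_n\le e^{-\Lambda}\max\{e_{n-1},r\}$. ∎

For the filter (3), inequality (12) also gives an error bound that can dip at a positive dynamics weight. If $L\le1+\eta/4$ and $M\ge\max\{p,14400D(\eta)\}$, it applies to every $r>120\sigma\sqrt{D(\eta)/M}$. Writing $\eta=1/(1+\kappa)$, we obtain

$$\limsup_n e_n\le\max\Big\{4(1+\kappa)\nu,\ \ 120\,\sigma\sqrt{D\big(1/(1+\kappa)\big)/M}\Big\}.$$

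The first term increases with $\kappa$ and the second decreases.

## IV. Lower Bounds

We construct dynamics that reveal nothing until the filter has already reduced its error, in the manner of the oracle lower bounds of [20]. We then show that a single frame almost never permits such a reduction. That step combines the second moment calculation for sparse regression in [6] with an overlap argument of the type used for the Johnson bound in coding theory.

### A. Reduction to a single frame

**Lemma IV.1.** *Let $0<\lambda\le\Lambda$, and let $X$ be a random $K$-sparse vector with $\|X-u_0\|_*\le r$ almost surely. Suppose that every estimator $z$ based on $(\Phi,\Phi X+\sigma\epsilon)$ achieves $\|z-X\|_*<r/(1+\lambda)$ with probability at most $P_1$. Then for every black-box filter there is an admissible system with $\|u_0-x_0\|_*\le r$ on which the probability that some output achieves this accuracy is at most $(Q+1)TP_1$.*

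*The outputs may instead be judged by any other criterion that every single-frame estimator meets with probability at most $P_1$.*

*Proof.* Draw $x_0,\dots,x_T$ independently with the law of $X$, and put

$$f_n(z)=u_0+\Big(1-\frac\nu r\Big)_+\Big(1-\frac{1+\lambda}r\|z-x_{n-1}\|_*\Big)_+(x_n-u_0).$$

The Lipschitz constant is at most $(1-\nu/r)_+(1+\lambda)\le L$, and $\|x_n-f_n(x_{n-1})\|_*\le\nu$. So the system is admissible.

Run the filter a second time with the same measurements and random seed, but answer every query with $u_0$. Since the frames are independent, each query point and each output of this run is a randomized single-frame estimator of any given $x_k$.

By a union bound, outside an event of probability $(Q+1)TP_1$, no query point is closer than $r/(1+\lambda)$ to any of $x_0,\dots,x_{T-1}$, and no output succeeds. In that case all the answers were correct, so the two runs coincide. Averaging over the trajectory yields a fixed system with the same bound. ∎

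We take $X=A1_S$, where $S$ is a uniformly random $K$-subset of $\{1,\dots,N\}$. For $0\le h<1$ put $\beta(h)=(h/(1-h))^q$. A direct minimization gives

$$F(h):=\min_a\big\{h|1-a|^p+(1-h)|a|^p\big\}=h\,(1+\beta(h))^{1-p},$$

and $F(1)=0$. Let $u_0$ be the constant vector whose entries are $A$ times the minimizer at $h=\rho$. Then $\|X-u_0\|_p^p=A^pNF(\rho)$.

Choose $A$ so that $\|X-u_0\|_*=r$. This means $A\sqrt K=r(1+\beta(\rho))^{1-1/p}\in[r,2r]$. After dividing the estimator by $A$, it suffices to bound the probability of

$$\mathcal B=\big\{\|z-1_S\|_p^p\le(1+\lambda)^{-p}NF(\rho)\big\}.$$

By conditioning on its seed, we may assume that the estimator is deterministic. Define

$$v=\frac{1_S-\rho\mathbf 1}{\sqrt{K(1-\rho)}},\qquad\bar\theta=\frac{A^2K(1-\rho)}{A^2K(1-\rho)+\sigma^2}.$$

The data are equivalent to $(\Phi,\bar y)$, where $\bar y=\sqrt{\bar\theta}\,\Phi v+\sqrt{1-\bar\theta}\,\epsilon$. Let $\mathbb E_0$ refer to the law under which $\Phi$ and $\bar y$ are independent and standard normal. Let $\mathcal L_S$ be the likelihood ratio against this law, given $S$.

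For an independent copy $S'$, write $H=|S\cap S'|$ and $\omega=\langle v,v'\rangle=(H-\rho K)/(K(1-\rho))$. For $\bar\theta<1$, Mehler's formula applied to each row gives

$$\mathbb E_0[\mathcal L_S\mathcal L_{S'}\mid S,S']=\Big(\sum_{k\ge0}\bar\theta^k\omega^k\Big)^M=(1-\bar\theta\omega)^{-M}. \tag{13}$$

The hypergeometric moment generating function is at most the binomial one [21]. With $\psi(a)=e^a-1-a$, this gives

$$\mathbb Ee^{a(H-\rho K)}\le e^{\rho K\psi(a)},\qquad\mathbb P(H\ge hK)\le(e\rho/h)^{hK}\quad(h\ge\rho). \tag{14}$$

**Lemma IV.2.** *Let $\mathcal E$ be an event depending on $S$ and the data. Suppose that, for each value of the data, every distribution on the sets $S$ satisfying $\mathcal E$ has $\|\mathbb Ev\|_2^2\ge\omega_0$. Then for any $a\ge0$ and any positive function $Y$ of the data,*

$$\mathbb P(\mathcal E)^2\le\mathbb E_0[Y]\ \mathbb E_0\big[Y^{-1}\mathcal L_S\mathcal L_{S'}1_{\mathcal E}1_{\mathcal E'}e^{a(\omega-\omega_0)}\big],$$

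*where $\mathcal E'$ is the same event for $S'$, and the last expectation also averages over $S$ and $S'$.*

*Proof.* Let $Z=\mathbb E_S[\mathcal L_S1_{\mathcal E}]$. By Cauchy–Schwarz, $\mathbb P(\mathcal E)^2=(\mathbb E_0Z)^2\le\mathbb E_0[Y]\,\mathbb E_0[Z^2/Y]$. When $Z>0$, two independent draws with density $\mathcal L_S1_{\mathcal E}/Z$ have mean overlap at least $\omega_0$. By Jensen's inequality, their mean value of $e^{a(\omega-\omega_0)}$ is at least one. Multiply this inequality by $Z^2/Y$ and integrate. ∎

### B. Proof of Theorem III.2(b)

Take $\lambda=\Lambda$, $D=D(\Lambda)$ and $h=D/(4K)$. Since $\rho^{-q}\ge e$, we have $D\le K\ell$.

*Successful supports overlap.* Fix $z$ and a distribution on sets satisfying $\mathcal B$. Put $\mu=\mathbb E1_S$ and $\pi=\|\mu\|_2^2/K\ge\rho$. We claim that

$$\pi\ge\rho e^h. \tag{15}$$

Since $\rho e^h\le\rho^{3/4}\le1/2$, we may assume $\pi\le1/2$. Let $k(a)=a^q+(1-a)^q$, which is concave on $[0,1]$ and nondecreasing on $[0,1/2]$. We have

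$$\mathbb E\langle1_S-z,\,1_S-\mu\rangle=\sum_i\mu_i(1-\mu_i)=K(1-\pi),$$

$$\mathbb E\|1_S-\mu\|_{1+q}^{1+q}=\sum_i\mu_i(1-\mu_i)k(\mu_i)\le K(1-\pi)k(\pi).$$

The last step uses Jensen's inequality twice. With weights $\mu_i/K$ it gives $\sum_i\mu_i^2(1-\mu_i)\le K\pi(1-\pi)$. It is then applied to $k$ with weights proportional to $\mu_i(1-\mu_i)$.

Since $1+q$ is the exponent conjugate to $p$, Hölder's inequality yields

$$\mathbb E\|1_S-z\|_p^p\ge K(1-\pi)k(\pi)^{1-p}=K(1+\beta(\pi))^{1-p}.$$

Comparison with $\mathcal B$ gives $1+\beta(\pi)\ge(1+\lambda)(1+\beta(\rho))$. Hence $\beta(\pi)/\beta(\rho)\ge1+\lambda\rho^{-q}/2$. On $(0,1/2]$ the derivative of $\log\beta(a)$ with respect to $\log a$ is at most $2q$. Therefore

$$\log(\pi/\rho)\ge\tfrac{p-1}2\log(1+\lambda\rho^{-q}/2)\ge h,$$

which is (15). The Euclidean criterion $\|Az-X\|_2\le r/2$ also implies (15), because it forces $K(1-\pi)\le K/4$.

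*Such overlap is unlikely.* For either criterion, apply Lemma IV.2 with $Y=1$, $a=K(1-\rho)h/2$ and $\omega_0=\rho(e^h-1)/(1-\rho)$. By (13), the squared success probability is at most

$$e^{-\rho Kh(e^h-1)/2}\ \mathbb E\big[e^{h(H-\rho K)/2}(1-\bar\theta\omega)^{-M}\big].$$

If $H\le K/2$ then $\omega\le1/2$, so $(1-\bar\theta\omega)^{-M}\le1+e^{2\bar\theta M\omega}$. Since $\bar\theta\le4\theta$, the first hypothesis gives $2\bar\theta M/(K(1-\rho))\le h/4$. Moreover,

$$\psi(3h/4)\le\tfrac38h(e^{3h/4}-1)\le\tfrac9{32}h(e^h-1).$$

By (14), this range contributes at most $2e^{-\rho Kh^2/5}=2e^{-D^2/(80N)}$.

For $H>K/2$ we use $(1-\bar\theta)^{-M}\le(1+4r^2/\sigma^2)^M\le e^{K\ell/8}$ and $e^{hK/2}\le e^{K\ell/8}$. By (14) and $\rho\le10^{-3}$,

$$\mathbb P(H\ge K/2)\le(2e\rho)^{K/2}\le e^{-3K\ell/8}. \tag{16}$$

This range therefore contributes at most $e^{-K\ell/8}\le e^{-D^2/(80N)}$.

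Lemma IV.1 now applies with $P_1=2e^{-D^2/(160N)}$. ∎

### C. Proof of Theorem III.1(b)

To obtain the exact constant, we show that success requires more overlap than the linear back-projection supplies. In this subsection put $m=\bar\theta M$ and $s=m/K$. Since $\bar\theta=(1+o(1))\theta$, we still have $s\to0$. Set $\gamma=\delta/150$.

In Steps 1–3 we prove that

$$\mathbb P(\mathcal B)\le Ce^{-cm^2/N}\quad\text{if}\quad\lambda\ge(1+\delta/2)\frac{qs\rho^q}2\quad\text{and}\quad M\log\frac1{1-\bar\theta}=o(K\ell). \tag{17}$$

We may assume equality in the condition on $\lambda$. Step 4 removes the condition on the noise.

*Step 1: the back-projection.* Let $G=\Phi^T\bar y/\|\bar y\|_2$. Given $S$, Gaussian conditioning shows that

$$G=G_0+\Big(\sqrt{\bar\theta}\,\|\bar y\|_2+\big(\sqrt{1-\bar\theta}-1\big)\langle G_0,v\rangle\Big)v,$$

where $G_0\sim\mathcal N(0,I_N)$ is independent of $\bar y\sim\mathcal N(0,I_M)$.

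Choose $B=B(\gamma)$ so that the expected Euclidean distance from $G_0$ to $[-B,B]^N$ is at most $\gamma\sqrt N/4$. Apply Gaussian concentration to this distance and to $\|G_0\|_2$, $\|\bar y\|_2$ and $\langle G_0,v\rangle$. Since $m\le M$ and $m=o(N)$, with probability at least $1-Ce^{-cm}$,

$$\langle G,v\rangle\ge(1-\gamma^3)\sqrt m,\qquad\|G\|_2\le(1+\gamma)\sqrt N,\qquad\operatorname{dist}(G,[-B,B]^N)\le\gamma\sqrt N. \tag{18}$$

Let $\mathcal E$ be the intersection of $\mathcal B$ with (18).

*Step 2: Lemma IV.2 applies with $\omega_0=(1+\gamma)m/N$.* Suppose instead that, for some value of the data, a distribution on sets satisfying $\mathcal E$ has $\bar v=\mathbb Ev$ with $\|\bar v\|_2^2<\omega_0$. Expanding the square and using (18),

$$\Big\|\bar v-\frac{\sqrt m}NG\Big\|_2^2\le\frac mN\big[(1+\gamma)-2(1-\gamma^3)+(1+\gamma)^2\big]\le4\gamma\frac mN .$$

Write the entries of $\mu=\mathbb E1_S$ as $\mu_i=\rho(1+\Delta_i)$, so that $\Delta=\bar v\sqrt{K(1-\rho)}/\rho$. Then $\sum_i\Delta_i=0$ and $\|\Delta\|_2^2\le(1+\gamma)sN$. The last display and (18) place $\Delta$ within distance $3\sqrt{\gamma sN}$ of the cube $[-B\sqrt s,B\sqrt s]^N$. Consequently

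$$\sum_{i:\ |\Delta_i|>2B\sqrt s}\Delta_i^2\le36\gamma sN.$$

Differentiating $F$ gives

$$-F''(a)=(1+q)\big(a(1-a)\big)^{q-1}\big(a^q+(1-a)^q\big)^{-p-1}\le(1+q)\big(a(1-a)\big)^{q-1}.$$

Consider the Taylor remainder $F(\rho)+F'(\rho)(\mu_i-\rho)-F(\mu_i)$. When $|\Delta_i|\le2B\sqrt s=o(1)$, it is at most $(1+o(1))\frac{1+q}2\rho^{1+q}\Delta_i^2$.

For the other coordinates, concavity gives $a(1-a)\ge(1-h)\rho(1-\rho)$ at $a=\rho+h(\mu_i-\rho)$, $0\le h\le1$. The integral form of the remainder is then at most $(1-\rho)^{q-1}\rho^{1+q}\Delta_i^2$. Summing over all $i$,

$$NF(\rho)-\sum_iF(\mu_i)\le(1+73\gamma+o(1))\,\frac{1+q}2\,Ks\rho^q.$$

On the other hand, $\sum_iF(\mu_i)\le\mathbb E\|z-1_S\|_p^p\le(1+\lambda)^{-p}NF(\rho)$. Since $NF(\rho)=(1-o(1))K$ and $pq=1+q$,

$$NF(\rho)-\sum_iF(\mu_i)\ge(1+\delta/2-o(1))\,\frac{1+q}2\,Ks\rho^q.$$

For large $N$ these bounds contradict each other, because $73\gamma<\delta/2$.

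*Step 3: a weighted second moment.* Apply Lemma IV.2 with $a=\gamma m$ and $Y=\exp(m\|G\|_2^2/(2N))$. Under $\mathbb E_0$ the vector $G$ is standard normal, so $\mathbb E_0Y=(1-m/N)^{-N/2}$.

Fix $S$ and $S'$. Let $G^\perp$ be the component of $G$ orthogonal to a plane containing $v$ and $v'$. On $\mathcal E\cap\mathcal E'$, projecting $G$ onto $v+v'$ gives

$$\|G\|_2^2\ge\|G^\perp\|_2^2+\frac{2(1-\gamma^3)^2m}{1+\omega}\ge\|G^\perp\|_2^2+2(1-\gamma^3)^2(1-\omega)m.$$

Under $\mathbb E_0$, the vector $G^\perp$ is standard normal in dimension $N-2$. It is independent of $(\bar y,\Phi v,\Phi v')$, and hence of $\mathcal L_S\mathcal L_{S'}$. Integrating it out gives the factor $(1+m/N)^{-(N-2)/2}$. With (13) we obtain

$$\mathbb P(\mathcal E)^2\le2e^{(1/2+o(1))m^2/N}\,\mathbb E\Big[(1-\bar\theta\omega)^{-M}\exp\Big(\gamma m(\omega-\omega_0)-(1-\gamma^3)^2(1-\omega)\frac{m^2}N\Big)\Big].$$

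By (14) and the noise condition in (17), the range $\omega>\gamma^3$ contributes at most $e^{o(K\ell)}(e\rho/\gamma^3)^{\gamma^3K}\le e^{-m^2/N}$.

In the remaining range $|\omega|\le\gamma^3$, since $\omega\ge-\rho/(1-\rho)$. There we have $-M\log(1-\bar\theta\omega)\le m\omega+\gamma^3m|\omega|$ and $|\omega|m^2/N\le\gamma^3m|\omega|$. Also (14) gives $\mathbb Ee^{a\omega}\le e^{(1+o(1))a^2/(2N)}$ for $a=O(m)$.

Use the last bound at $a=(1+\gamma\pm2\gamma^3)m$. This range then contributes at most $4e^{(c_\gamma+o(1))m^2/N}$, where

$$c_\gamma=\frac12-\gamma(1+\gamma)-(1-\gamma^3)^2+\frac{(1+\gamma+2\gamma^3)^2}2=-\frac{\gamma^2}2+4\gamma^3+2\gamma^4+\gamma^6\le-\frac{\gamma^2}4.$$

Together with Step 1, this proves (17).

*Step 4: all noise levels, including $\sigma=0$.* The hypothesis of the theorem lets us take $\lambda=(1+\delta)q\rho^q\theta M/(2K)\le\Lambda$. As $\lambda\to0$, eventually $(1-\delta)r<r/(1+\lambda)$. If $\theta\le1/2$, the noise condition in (17) holds, and Lemma IV.1 finishes the proof.

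If $\theta>1/2$ then $M=o(K)$, and we let part of the signal supply the noise. Reserve $4M$ coordinates. On the others use the construction above, with dimension $N-4M$, sparsity $K-4M$ and radius $(1-\lambda^2)r$.

On the reserved coordinates set $u_0=0$ and $X=\vartheta g$, where $\vartheta=\lambda^2r/(C_p\sqrt K)$. Here $g\sim\mathcal N(0,I_{4M})$ is conditioned on $\|g\|_*\le C_p\sqrt K$. Markov's inequality provides a constant $C_p$ for which this event has probability at least $1/2$. Then $X$ is $K$-sparse and $\|X-u_0\|_*\le r$. Any success probability is at most twice its value without the conditioning, so we may drop the conditioning.

Let $\Phi''$ consist of the reserved columns. Its smallest singular value is at least $\sqrt M/2$, except with probability $e^{-M/8}$ [22]. Given such a $\Phi''$, the vector $\sigma\epsilon+\vartheta\Phi''g$ is Gaussian with covariance at least $\sigma'^2I$, where $\sigma'^2=\sigma^2+\vartheta^2M/4$. An estimator can simulate the excess noise itself. It therefore suffices to apply (17) to the unreserved coordinates with noise level $\sigma'$.

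Since $\sigma'^2-\sigma^2=o(r^2)$, this reduction changes $\rho$, $s$, $m$ and $\lambda$ only by factors $1+o(1)$. Finally, $1/(1-\bar\theta)=O(K/(M\lambda^4))$ and $\lambda\asymp\rho^qM/K$, so

$$M\log\frac1{1-\bar\theta}=O\big(M\log(K/M)+M\ell\big)=o(K\ell).$$

Thus (17) applies, and Lemma IV.1 completes the proof. ∎

### D. Proof of Theorem III.2(c)

This is a standard Fano argument, as in [4]. By (16), a greedy choice gives at least $e^{3K\ell/8}$ sets of size $K$ with pairwise intersections below $K/2$. For each such set $S$, let

$$x_k=(1+\Lambda)^{k-n}\,r1_S/\sqrt K\qquad(k\le n),$$

and let $f_k$ be multiplication by $\min\{L,1+\Lambda\}$. Continue with zero innovations after time $n$. These systems are admissible and share the same dynamics. Their states at time $n$ are more than $r$ apart in both norms.

The divergence of the data up to time $n$ from pure noise is

$$\frac M{2\sigma^2}\sum_{k=1}^n\|x_k\|_2^2\le\frac{Mr^2}{\sigma^2\Lambda}\le\frac{K\ell}{16}.$$

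By Fano's inequality, any rule misidentifies a uniformly chosen $S$ with probability at least $1-(K\ell/16+\log2)/(3K\ell/8)>1/2$. An estimate with error below $r/2$ would identify $S$. ∎

## V. Conclusions

For independent Gaussian measurements, the value of a dynamics model depends on its expansion rate and on the norm in which that rate is controlled. With fixed $p$ and $\sqrt{N\log N}\ll\theta M\ll K\ll N$, the one-step filter (3) attains the exact threshold among filters that use polynomially many evaluations of the dynamics. For slowly varying signals whose dynamics are Lipschitz in $\ell_1$ and $\ell_\infty$, it is minimax optimal up to constants among all estimators, under the conditions given in Section III.

The lower bounds apply to BPDN-DF itself, while the upper bounds concern its variant (3). The black-box lower bounds use time-varying dynamics and a long but finite horizon, and they do not rule out gains from explicit structure such as linearity. We leave open approximately sparse signals, a fixed measurement matrix, and the exact constant when $\theta M$ is comparable to $K$.

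## References

[1] A. S. Charles and C. J. Rozell, "Convergence of basis pursuit de-noising with dynamic filtering," *IEEE GlobalSIP*, 2014.

[2] A. S. Charles, A. Balavoine, and C. J. Rozell, "Dynamic filtering of time-varying sparse signals via ℓ1 minimization," *IEEE Trans. Signal Process.*, 2016.

[3] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, 2009.

[4] G. Raskutti, M. J. Wainwright, and B. Yu, "Minimax rates of estimation for high-dimensional linear regression over ℓq-balls," *IEEE Trans. Inf. Theory*, 2011.

[5] D. L. Donoho, A. Maleki, and A. Montanari, "The noise-sensitivity phase transition in compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[6] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," arXiv:1903.05046, 2019.

[7] A. Balavoine, C. J. Rozell, and J. Romberg, "Discrete and continuous-time soft-thresholding with dynamic inputs," arXiv:1405.1361, 2014.

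[8] J. Zhan and N. Vaswani, "Time invariant error bounds for modified-CS based sparse signal sequence recovery," *IEEE ISIT*, 2013.

[9] E. C. Hall and R. M. Willett, "Online convex optimization in dynamic environments," *IEEE J. Sel. Topics Signal Process.*, 2015.

[10] B. M. Sanandaji, M. B. Wakin, and T. L. Vincent, "Observability with random observations," *IEEE Trans. Autom. Control*, 2014.

[11] G. Joseph and C. R. Murthy, "Measurement bounds for observability of linear dynamical systems under sparsity constraints," *IEEE Trans. Signal Process.*, 2019.

[12] L. Xu and M. A. Davenport, "Dynamic matrix recovery from incomplete observations under an exact low-rank constraint," arXiv:1610.09420, 2016.

[13] A. Agarwal, S. Negahban, and M. J. Wainwright, "Stochastic optimization and sparse statistical recovery: An optimal algorithm for high dimensions," arXiv:1207.4421, 2012.

[14] J. Steinhardt, S. Wager, and P. Liang, "The statistics of streaming sparse regression," arXiv:1412.4182, 2014.

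[15] N. Vaswani and W. Lu, "Modified-CS: Modifying compressive sensing for problems with partially known support," *IEEE Trans. Signal Process.*, 2010.

[16] Y. Chen, Y. Gu, and A. O. Hero, "Sparse LMS for system identification," *IEEE ICASSP*, 2009.

[17] D. L. Duttweiler, "Proportionate normalized least-mean-squares adaptation in echo cancelers," *IEEE Trans. Speech Audio Process.*, 2000.

[18] C. J. Rozell, D. H. Johnson, R. G. Baraniuk, and B. A. Olshausen, "Sparse coding via thresholding and local competition in neural circuits," *Neural Computation*, 2008.

[19] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," *J. Fourier Anal. Appl.*, 2009.

[20] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[21] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

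[22] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
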